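# Surplus loss and computational effort under the European and Turkish day-ahead market clearing rules with random block prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study day-ahead electricity market clearing with hourly and block bids under the European rule (no paradoxically accepted blocks) and the Turkish rule (no paradoxically rejected blocks). The network, the block quantities and the hourly bids are arbitrary, provided that the hourly bids can absorb any block volume. The block values are random with bounded densities. Let $\kappa$ be the largest price impact of a block multiplied by the sum of the density bounds. We prove that Benders decomposition with best-bound node selection solves at most $e^{15\kappa}$ subproblems in expectation, for any number of bids, periods and zones. Exponential growth in $\kappa$ is unavoidable for the no-good, locally valid and price-based cuts. Under the randomized exponential time hypothesis, it is unavoidable for every algorithm. For hourly price curves with bounded slopes and no jumps, and a fixed number of periods and zones, we develop an exact algorithm that is polynomial with high probability. If the $n$ blocks have price impacts $O(1/n)$ and uniformly bounded densities, either rule loses $O(1/n)$ expected surplus. If, in addition, the values are independent Gaussians and clearing prices are locally almost linear, the two rescaled losses have asymptotically the same distribution. So do the Turkish uplift and the European missed surplus.

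*Keywords:* OR in energy, Day-ahead electricity market clearing problem, Benders decomposition, Smoothed analysis, Uplift payments

## 1. Introduction

In this study, we ask why European day-ahead electricity markets (DAMs) can be cleared quickly, and how much surplus their pricing rules give up. Block bids are indivisible, so market clearing prices (MCPs) that satisfy every bidder need not exist. Most European markets respond by forbidding paradoxically accepted bids (PABs), which lose money at the MCPs. The Turkish design forbids paradoxically rejected bids (PRBs) and compensates the PABs with uplift payments (Derinkuyu, 2015). Yörükoğlu et al. (2018) examine both kinds of paradox in a case study.

The usual solution method is Benders decomposition (BD). Martin et al. (2014) use no-good cuts, and Madani & Van Vyve (2015) derive stronger, locally valid cuts. Ceyhan et al. (2022) introduce price-based cuts and extend BD to the Turkish rule. Within ten minutes, their algorithm solves eight of ten instances that are four times the size of the Turkish market. We are not aware of a published bound that explains such performance for these NP-hard problems, or of a theorem that compares the expected surplus losses of the two rules.

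Two lines of research come closest. The first bounds duality gaps with the Shapley–Folkman lemma (Starr, 1969). For bids with identically distributed convex hulls, Hübner (2026) obtains an expected gap bound proportional to the number of coupling constraints and to the share of nonconvex bids. Pricing constraints are not imposed there. They can cost an amount proportional to the number of blocks, as the example in Section 4.2 shows.

The second line concerns random integer programs. Dey et al. (2023) and Borst et al. (2023) bound branch-and-bound trees for a random constraint matrix with a fixed number of rows. Beier & Vöcking (2006) treat binary programs in the smoothed setting of Spielman & Teng (2004). In a DAM, however, there are many balance constraints, and a block price appears in the objective and in the pricing constraints at once.

In this paper, only the block prices are random. We consider hourly bids that can absorb any block volume, $n$ block bids without links or exclusive groups, and a linear network model. Our parameter $\kappa$ measures how many blocks can be expected to lie within one block's price impact of the margin. We obtain three results.

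1. **Effort.** BD with best-bound node selection and any valid cuts solves at most $e^{15\kappa}$ subproblems in expectation (Theorem 2). The three families of cuts above can require $\Omega(2^{\kappa}/\sqrt\kappa)$ subproblems (Theorem 3). Under the randomized exponential time hypothesis, no algorithm is subexponential in $\kappa$ and polynomial in the input size, even for one period with a step curve (Theorem 5).
2. **A new algorithm.** Suppose that the hourly price curves have bounded slopes and no jumps. For a fixed number of periods and zones, the market can be cleared exactly in time polynomial in $n$, $\kappa$ and $1/\delta$, with probability $1-\delta$ (Theorem 4).
3. **Surplus.** With price impacts $O(1/n)$ and uniformly bounded densities, either rule loses $O(1/n)$ expected surplus (Theorem 1). With independent Gaussian values and locally almost linear MCPs, the two expected losses differ by $o(1/n)$. The Turkish uplift then has asymptotically the same distribution as the European missed surplus (Theorem 6).

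Section 2 presents the model, and Section 3 bounds the surplus loss. We analyze BD in Section 4 and develop the new algorithm in Section 5. Section 6 compares the two rules, and Section 7 concludes.

## 2. Surplus maximization problem

In this section, we write the clearing problem in terms of the block decisions alone and define $\kappa$.

### 2.1. Hourly bids and the network

A *product* is a pair of a bidding zone and a period. There are $d$ products. Let $c_i(\zeta)$ be the least net cost at which the hourly bids of product $i$ deliver the net quantity $\zeta$. This function is convex, and its subdifferential $\partial c_i$ is the *hourly price curve*. We assume throughout that $c_i$ is finite on $\mathbb R$. That is, the curve is continued beyond the last bid, for instance at the price limits.

Let $X\subset\mathbb R^d$ be the nonempty polytope of net exports that the network allows. This covers both transfer-capacity and flow-based models. The cost of serving a net block demand $z$ is the convex function

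$$C(z)=\min_{x\in X}\sum_{i=1}^d c_i(z_i+x_i).$$

By duality, the MCP vectors that put the hourly bids and the flows in equilibrium are the subgradients $\pi\in\partial C(z)$.

### 2.2. Block bids and pricing constraints

Block $b$ has a quantity vector $q_b\in\mathbb R^d$, nonnegative for demand and nonpositive for supply. It has a price $p_b$ and a *value* $v_b=p_b\sum_i q_{b,i}$. Let $Q$ be the matrix with columns $q_b$. A *selection* is a vector $y\in\{0,1\}^n$, and $y\oplus D$ is obtained from $y$ by reversing the decisions on the set $D$. The market surplus and the *margin* of block $b$ are

$$S(y)=v\cdot y-C(Qy),\qquad m_b(\pi)=v_b-\pi\cdot q_b .$$

**Definition 1.** *A selection $y$ is feasible for **(NoPAB)** if some $\pi\in\partial C(Qy)$ satisfies $m_b(\pi)\ge0$ for all accepted blocks. It is feasible for **(NoPRB)** if some $\pi\in\partial C(Qy)$ satisfies $m_b(\pi)\le0$ for all rejected blocks.*

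Both problems maximize $S$. They have the feasible solutions $\mathbf 0$ and $\mathbf 1$, respectively. We use the following notation:

- $y^*$, $S^*$: a maximizer and the maximum of $S$ over $[0,1]^n$;
- $y^\circ$, $S^\circ$: a maximizer and the maximum of $S$ over $\{0,1\}^n$;
- $S^E$, $S^T$: the optimal values of **(NoPAB)** and **(NoPRB)**;
- $L^E=S^\circ-S^E$ and $L^T=S^\circ-S^T$: the losses of the European and Turkish rules.

### 2.3. Price impact and random block prices

**Definition 2.** *The **price impact** of block $b$ is the smallest number $h_b$ such that*

$$C(z\pm q_b)-C(z)\mp\pi\cdot q_b\le h_b\qquad\forall z\in\mathbb R^d,\ \forall\pi\in\partial C(z).\tag{1}$$

**Proposition 1.** *Suppose that $|p-p'|\le\lambda|\zeta-\zeta'|+\sigma$ whenever $p\in\partial c_i(\zeta)$ and $p'\in\partial c_i(\zeta')$. Then, for every network,*

$$h_b\le\tfrac12\lambda\|q_b\|_2^2+\sigma\|q_b\|_1 .$$

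*If $\sigma=0$, then $C$ has a $\lambda$-Lipschitz gradient.*

*Proof.* Let $x$ attain the minimum defining $C(z)$, let $\zeta=z+x$, and let $\pi\in\partial C(z)$. For every $w$,

$$\sum_i c_i(\zeta_i+w_i)\ge C(z+w)\ge C(z)+\pi\cdot w .$$

Hence $\pi_i\in\partial c_i(\zeta_i)$. Integrating the price curves and using the first inequality gives

$$0\le C(z+w)-C(z)-\pi\cdot w\le\tfrac12\lambda\|w\|_2^2+\sigma\|w\|_1 .$$

Take $w=\pm q_b$. For $\sigma=0$, this is the standard characterization of a convex function with a $\lambda$-Lipschitz gradient. ■

The hourly bids, the network and $Q$ are fixed. We assume that each value $v_b$ has, conditional on all the other values, a density bounded by $\phi_b$. Values may therefore share common shocks, as long as each retains some noise of its own.

**Definition 3.** *Let $h>0$ be a finite upper bound on all price impacts. We define*

$$\kappa=h\sum_b\phi_b .$$

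For example, take $n$ blocks of equal length with quantity $\pm q$ per period, whose prices $p_b$ have conditional densities at most $f$. Proposition 1 allows $\kappa=nf(\lambda q/2+\sigma)$. This bounds the expected number of block prices in a band of width $\lambda q/2+\sigma$. It stays bounded if the hourly market deepens in proportion to $n$, so that $\lambda,\sigma=O(1/n)$.

**Proposition 2.** *Every instance of **(NoPRB)** is equivalent to an instance of **(NoPAB)** with the same $h_b$ and $\phi_b$.*

*Proof.* Replace $(y,q_b,v_b,C(\cdot))$ by $(\mathbf 1-y,-q_b,-v_b,C(Q\mathbf 1+\cdot))$. The surplus changes by the constant $-v\cdot\mathbf 1$, all margins change sign, and acceptance and rejection are interchanged. ■

Accordingly, we prove the results of Sections 3–5 for **(NoPAB)** only. Proposition 2 changes the market, so it does not compare the two rules on the same bids.

## 3. Surplus lost under pricing constraints

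In this section, we bound the loss in terms of the quantities

$$\mu_b(y)=S(y)-S(y\oplus\{b\}).$$

We use the following *repair procedure*, a simple form of the heuristic removal of PABs (see Martin et al., 2014). Compute an MCP vector for the current selection. If some accepted block has a negative margin, reject one such block and repeat. Each rejection moves the prices and can create new PABs. The next result controls this cascade.

**Proposition 3.** *Let $y$ be any selection and write $\mu_b=\mu_b(y)$.*

*(a) For every $y'\in[0,1]^n$, $\ S(y')\le S(y)-\sum_b(\mu_b-h_b)|y'_b-y_b|$.*

*(b) Started at $y$, the repair procedure ends at a feasible selection with surplus at least $S(y)-\sum_b(2h_b-\mu_b/2)^+$.*

*Proof. Part 1.* Let $\pi\in\partial C(Qy)$ and $s_b=1-2y_b$. Applying (1) to the reversal of $b$ gives

$$s_b\,m_b(\pi)\le h_b-\mu_b.\tag{2}$$

By concavity, $S(y')\le S(y)+\sum_b m_b(\pi)(y'_b-y_b)$. Since $y'_b-y_b=s_b|y'_b-y_b|$, (a) follows.

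*Part 2.* Let $D$ be the set of blocks that the procedure rejects, and let $\ell$ be the total decrease in surplus. By (1), rejecting a block with a negative margin costs at most $h_b$. Thus $\ell\le\sum_{b\in D}h_b$. By (a), $\ell\ge\sum_{b\in D}(\mu_b-h_b)$. Hence

$$\ell=\tfrac32\ell-\tfrac12\ell\le\sum_{b\in D}(2h_b-\mu_b/2).\qquad\blacksquare$$

From now on, $\mu_b=\mu_b(y^\circ)\ge0$. These variables are dependent, but they satisfy a product bound. The argument applies the isolation idea of Mulmuley et al. (1987) and Beier & Vöcking (2006) to several coordinates at once. See Röglin & Teng (2009) for a related extension.

**Proposition 4.** *For every set $I$ of blocks and all nonincreasing functions $g_b:[0,\infty)\to[0,\infty)$,*

$$\mathbb E\prod_{b\in I}g_b(\mu_b)\le\prod_{b\in I}\Big(2\phi_b\int_0^\infty g_b(t)\,dt\Big).$$

*Proof.* Condition on the values outside $I$. For $x\in\{0,1\}^I$, the largest surplus of a selection with $y_I=x$ has the form $G(x)+v_I\cdot x$, where $G$ does not depend on $v_I$. Suppose that $y^\circ_I=x$ and that $\mu_b\le t_b$ for all $b\in I$. Then

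$$0\le G(x)-G(x\oplus\{b\})+(2x_b-1)v_b\le\mu_b\le t_b\qquad\forall b\in I .$$

For given $x$, each $v_b$ is thus confined to a fixed interval of length $t_b$. This has probability at most $\prod_{b\in I}\phi_bt_b$. Summing over $x$ proves the claim when each $g_b$ is the indicator of $[0,t_b]$. The general case follows by integrating over the level sets of the $g_b$. ■

**Theorem 1.** *Let $\Lambda=\sum_b\phi_bh_b^2\le h\kappa$, and let $L$ be either $L^E$ or $L^T$.*

*(a) $\mathbb E[S^*-S^\circ]\le\Lambda$, $\ \mathbb E L\le8\Lambda$, and $\ \mathbb EL^2\le h^2(64\kappa^2+11\kappa)$.*

*(b) One solution of the relaxation and at most $n+1$ MCP computations yield a feasible selection whose expected gap to $S^*$ is at most $58\Lambda$.*

*Proof. Part 1.* Proposition 3 gives

$$S^*-S^\circ\le\sum_b(h_b-\mu_b)^+,\qquad L\le\sum_b(2h_b-\mu_b/2)^+.\tag{3}$$

Apply Proposition 4 with $|I|=1$ for the means. For the second moment, expand the square and use $|I|\le2$.

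*Part 2.* Accept each block independently with probability $y_b^*$, and then repair. Fix $v$ and let $x_b=|y^*_b-y^\circ_b|$. Let $w_b$ be the probability that the final decision on $b$ differs from $y^\circ_b$, and let $\ell$ be the expected gap to $S^*$.

By convexity and (1), $C(z+tq_b)-C(z)-t\pi\cdot q_b\le|t|h_b$ for $|t|\le1$. Rounding block $b$ therefore costs at most $2h_by_b^*(1-y_b^*)\le2h_bx_b$ in expectation. The repair rejects $b$ with probability at most $x_b+w_b$. Hence

$$\ell\le\sum_bh_b(3x_b+w_b).$$

Proposition 3(a) gives $\sum_b(\mu_b-h_b)x_b\le0$ and $\sum_b(\mu_b-h_b)w_b\le\ell$. Therefore

$$\ell=2\ell-\ell\le\sum_b\big[(7h_b-\mu_b)x_b+(3h_b-\mu_b)w_b\big]\le\sum_b\big[(7h_b-\mu_b)^++(3h_b-\mu_b)^+\big].$$

By Proposition 4, the last sum has mean at most $(49+9)\Lambda$. ■

If $h=O(1/n)$ and the $\phi_b$ are uniformly bounded, then $\Lambda=O(1/n)$.

The order $\Lambda$ cannot be improved. Give each block its own period, with $q_b=1$ and hourly cost $h_b\zeta^2$. Let $v_b$ be uniform on $[h_b,h_b+1/\phi_b]$, where $\phi_bh_b\le1$. The European rule loses $v_b-h_b$ whenever $v_b<2h_b$, so $\mathbb EL^E=\Lambda/2$.

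## 4. Benders decomposition

In this section, we bound the effort of BD. We then show that the existing cuts cannot avoid exponential dependence on $\kappa$.

### 4.1. A bound that does not depend on the market size

We consider the branch-and-cut form of BD. A node fixes some block decisions, and so defines a face of $[0,1]^n$. Its relaxation maximizes $S$ over this face, subject to cuts in $y$. The algorithm repeatedly selects an open node with the largest relaxation value.

- If the solution is fractional, it branches on any fractional block and solves the two new relaxations.
- If the solution is integral, it solves the *subproblem* of checking Definition 1, and stops if the selection is feasible.
- If that selection is infeasible, it adds cuts and solves the node again.

The cuts must remove the current selection from the node and its descendants. They may also be used in later relaxations, as long as they remove no feasible selection from a node.

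**Theorem 2.** *Under either pricing rule, with any branching rule and any such cuts, the algorithm solves at most $e^{15\kappa}$ subproblems and at most $(2n+1)e^{15\kappa}$ relaxations in expectation.*

*Proof.* The function $U(y)=S^\circ-\sum_b(\mu_b-h)|y_b-y^\circ_b|$ is affine on $[0,1]^n$, and $U\ge S$ by Proposition 3(a). Let

$$\mathcal N=\{y\in\{0,1\}^n:U(y)\ge S^E\}.$$

*Part 1.* We charge the work to $\mathcal N$, as Dey et al. (2023) do with reduced costs. An optimal feasible selection always remains in some open node. Hence every selected node has value at least $S^E$.

If the solution of a selected node is integral, it belongs to $\mathcal N$, and it is never examined again. If it is fractional, the face of the node contains a member of $\mathcal N$, because $U$ attains its maximum over the face at a vertex. A selection lies in the faces of at most $n$ branched nodes.

Thus there are at most $|\mathcal N|$ subproblems and $n|\mathcal N|$ branchings. We solve one relaxation at the root, two per branching, and one per failed subproblem. The total is at most $(2n+1)|\mathcal N|$.

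*Part 2.* We count $\mathcal N$ with exponential weights, a standard device for knapsack sets (see Borst et al., 2023). By (3),

$$|\mathcal N|\le\sum_y e^{(U(y)-S^E)/(4h)}=e^{L^E/(4h)}\prod_b\big(1+e^{(h-\mu_b)/(4h)}\big)\le\prod_b\big(1+g(\mu_b/h)\big),$$

where $g(x)=e^{(4-x)^+/8}\big(1+e^{(1-x)/4}\big)-1$. This function is nonnegative and nonincreasing, and

$$\int_0^\infty g(x)\,dx=8(e^{1/2}-1)-4+\tfrac83\big(e^{3/4}-e^{-3/4}\big)+4e^{-3/4}<7.5 .$$

Expanding the product and applying Proposition 4 to each term gives

$$\mathbb E|\mathcal N|\le\prod_b(1+15h\phi_b)\le e^{15\kappa}.\qquad\blacksquare$$

The expected number of subproblems is therefore bounded when $\kappa=O(1)$, and polynomial when $\kappa=O(\log n)$. The proof also covers the generalized uplift problem of Ceyhan et al. (2022) when one of its two budgets is unlimited. In that case its optimal value is at least $S^E$ or at least $S^T$.

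### 4.2. The limits of the existing cuts

In a single-period market, the existing cuts at an infeasible selection $\bar y$ remove the following selections.

- The *no-good* cut removes only $\bar y$.
- The *locally valid* cut removes, within the current subtree, the selections that accept every block accepted by $\bar y$.
- The *price-based* cut for a demand PAB removes the selections that keep all accepted demand blocks accepted and all rejected supply blocks rejected. The cut for a supply PAB interchanges supply and demand.

The following parity construction is in the spirit of Jeroslow (1974).

**Theorem 3.** *For every even $n$, there is a single-period market with a linear price curve and $\kappa=n$ on which BD with these three families of cuts almost surely solves at least $\binom{n}{n/2+1}$ subproblems.*

*Proof.* Let $C(z)=(z-\frac12)^2$, so that the MCP is $2z-1$. Take $n/2$ demand blocks with $q_b=1$ and $n/2$ supply blocks with $q_b=-1$. Let the values be independent and uniform on $(0,1)$. Then $h_b=\phi_b=1$ and $\kappa=n$.

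If $Qy\ge1$, exactly the accepted demand blocks are PABs. If $Qy\le0$, exactly the accepted supply blocks are PABs. Hence $\mathbf 0$ is the only feasible selection, and $S^E=-\frac14$.

There are $\binom n{n/2+1}$ selections with $Qy=1$. Each has surplus above $-\frac14$, so each must be removed by a cut before the algorithm stops. We show that the cuts at $\bar y$ newly remove no such selection $y\ne\bar y$. This is clear for the no-good cut.

*Case 1: the locally valid cut.* If $y\ge\bar y$, then $S(y)>S(\bar y)$, because the values are positive and $z=1$ minimizes $C$ over the integers. Thus $y$ was already excluded from the relaxation that $\bar y$ solved.

*Case 2: a price-based cut.* If $Q\bar y\ge1$, every other selection removed has $Qy>Q\bar y\ge1$. If $Q\bar y\le0$, every selection removed has $Qy\le0$. ■

In this market $L^E=\sum_bv_b$, which has mean $n/2$. The duality gap $S^*-S^\circ$ is at most $\frac14$.

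## 5. A new algorithm: price curves without jumps

In this section, we develop an algorithm whose effort is polynomial in $\kappa$ for fixed $d$. It applies, in particular, to the markets of Theorem 3.

### 5.1. Stability of the optimal selection

**Definition 4.** *A selection is **$\varepsilon$-feasible** if it satisfies Definition 1 with each margin condition relaxed by $\varepsilon$. A problem is **$\varepsilon$-stable** if exactly one $\varepsilon$-feasible selection has surplus at least the optimal value minus $\varepsilon$.*

That selection is then the unique optimum. We write $\bar\kappa=\max\{\kappa,1\}$.

**Proposition 5.** *If $0<\delta<1$ and $0<\varepsilon\le h(\delta/\bar\kappa)^3$, each of the two problems is $\varepsilon$-stable with probability at least $1-13\delta$.*

The proof is in Appendix A. It requires neither unique MCPs nor continuous price curves.

### 5.2. The algorithm

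We combine a core of undecided variables (Balas & Zemel, 1980) with adaptive rounding (Beier & Vöcking, 2006). Suppose that Proposition 1 applies with $\sigma=0$. Let $\|q_b\|_2\le\Delta$ for all $b$, and take $h=\lambda\Delta^2/2$.

First solve the relaxation, and let $\pi^*=\nabla C(Qy^*)$. The optimality conditions give

$$S^*-S(y)=\sum_b|m_b(\pi^*)|\,|y_b-y_b^*|+R(Qy),\tag{4}$$

where $R(z)=C(z)-C(Qy^*)-\pi^*\cdot(z-Qy^*)\ge0$. Then perform the following round for $J=2,4,8,\dots$, with $\varepsilon=h/J$ and $r=\Delta/(4J)$.

1. Let the *core* be $K=\{b:|m_b(\pi^*)|\le hJ\}$, and let $k=\max\{|K|,1\}$. Fix every other block at $y^*_b$, which is 0 or 1.
2. Round each quantity of each core block toward zero to a multiple of $r/(kd)$. For a selection $y$, let $\hat z$ be its net demand under the rounded quantities, and let $\hat\pi=\nabla C(\hat z)$.
3. Call $y$ a *candidate* if it respects the fixed decisions and $m_b(\hat\pi)\ge-\varepsilon/2$ for all its accepted blocks. Find the two best candidates, or all of them if there are fewer, according to the *score*
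$$\hat S(y)=\sum_bm_b(\hat\pi)y_b+\hat\pi\cdot\hat z-C(\hat z).$$
4. Return the best candidate if it is feasible and its surplus is at least both $S^*-hJ$ and the score of every other candidate.

**Theorem 4.** *Suppose that the hourly price curves are $\lambda$-Lipschitz, and define $\kappa$ with $h=\lambda\Delta^2/2$. Any selection returned by the algorithm is optimal. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the algorithm stops after one relaxation and*

$$\operatorname{poly}(n)\,(2d\bar\kappa/\delta)^{O(d)}$$

*arithmetic operations and evaluations of $C$ and $\nabla C$.*

*Proof. Part 1: correctness.* Rounding gives $\|\hat z-Qy\|_2\le r$. Hence each margin at $\hat\pi$ differs from the true margin by at most $\lambda r\Delta=\varepsilon/2$. Every feasible selection that respects the fixed decisions is therefore a candidate, and every candidate is $\varepsilon$-feasible. Moreover,

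$$0\le\hat S(y)-S(y)\le\lambda r^2/2\le\varepsilon.\tag{5}$$

By (4), a selection that violates a fixed decision has surplus below $S^*-hJ$. Thus the test in Step 4 certifies optimality.

*Part 2: the cost of a round.* All partial sums of the rounded core quantities lie on a grid of at most $(8k^2dJ+1)^d$ points. Fix a possible value of $\hat z$. This determines which blocks may be accepted, and it makes the score affine in $y$. Discard $\hat z$ if a block fixed at 1 may not be accepted. Otherwise, run a dynamic program over the core that keeps the two best partial selections for each partial sum. Repeating this for every $\hat z$ costs $\operatorname{poly}(n,d)(8k^2dJ+1)^{2d}$ operations.

*Part 3: the last round.* Put $\delta'=\delta/23$, and let $J$ be the first power of two that is at least $(\bar\kappa/\delta')^3$. Consider three events:

- $S^*-S^E\le hJ$;
- the problem is $\varepsilon$-stable;
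- at most $6J\bar\kappa/\delta'$ blocks have $\mu_b\le3hJ$.

They fail with probabilities at most $9\delta'$, $13\delta'$ and $\delta'$. These bounds follow from Theorem 1, Proposition 5 and Proposition 4, using Markov's inequality for the first and third. Assume that all three events hold.

By (4), the optimum is a candidate. By stability and (5), every other candidate has a score below $S^E$. Hence the algorithm stops by round $J$.

It remains to bound the core. Let $\pi^\circ=\nabla C(Qy^\circ)$. By (1),

$$0\le R(Qy^\circ\pm q_b)\le R(Qy^\circ)\pm(\pi^\circ-\pi^*)\cdot q_b+h .$$

By (4), $R(Qy^\circ)\le S^*-S^\circ\le hJ$. Thus $|(\pi^\circ-\pi^*)\cdot q_b|\le hJ+h$. For a core block, (2) now gives

$$\mu_b\le|m_b(\pi^\circ)|+h\le2hJ+2h\le3hJ .$$

So $k\le6J\bar\kappa/\delta'$ in this round and in all earlier ones. Part 2 gives the stated bound. ■

### 5.3. Lower bounds for all algorithms

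We use the randomized exponential time hypothesis in its sparsified form (Impagliazzo et al., 2001). It states that no bounded-error algorithm decides 3-SAT in time $2^{o(N)}$, where $N$ counts variables and clauses. Below, the input size refers to the nonrandom data, and the values can be read to any requested precision.

**Theorem 5.** *Under this hypothesis, no algorithm finds an optimal selection with probability at least $2/3$*

*(a) in time $2^{o(\kappa)}$ times a polynomial in the input size, on all single-period markets with step curves; or*

*(b) in time $\bar\kappa^{\,o(d)}$ times a polynomial in the input size, on all single-zone markets with linear curves.*

The proof is in Appendix B. Part (a) shows that the exponent in Theorem 2 is optimal up to a constant factor, and that Theorem 4 does not extend to step curves. Part (b) shows that the exponent in Theorem 4 must be linear in $d$.

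## 6. Equivalence of the European and Turkish rules in large markets

In this section, we compare the two rules under the same distribution of bids. Let $TU^E$ be the total missed surplus of the PRBs at an optimal solution of **(NoPAB)**. Let $TU^T$ be the total uplift paid to the PABs at an optimal solution of **(NoPRB)**. Any supporting MCP vectors may be used.

We consider markets with $n\to\infty$ blocks. The products and the network may change with $n$. We make three assumptions.

**(A1)** $h=H/n$ for a constant $H$.

**(A2)** The values are independent Gaussians with arbitrary means and standard deviations $\omega_b\ge\omega$, for a constant $\omega>0$.

**(A3)** There are nonrandom symmetric matrices $A=A_n$ such that $a_{bc}=q_b^{\mathsf T}Aq_c$ satisfies $|a_{bc}|\le2h$. For each fixed $k$, the error

$$\rho_k=\sup\big|q_b\cdot\big(\pi'-\pi-AQ(y'-y)\big)\big|$$

satisfies $\rho_k/h\to0$ in probability. The supremum runs over all blocks $b$, all $y,y'\in[0,1]^n$ that differ from $y^\circ$ in at most $k$ coordinates, and all $\pi\in\partial C(Qy)$ and $\pi'\in\partial C(Qy')$.

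Assumption (A3) says that MCPs respond almost linearly to a few block decisions. It holds exactly when $C$ is quadratic. It also holds, for $H$ large enough, in the following setting. The dimension $d$ is fixed, the quantities are bounded, and $Qy^\circ/n$ converges in probability to a point $z^\infty$. The MCPs at $z$ are uniformly within $o(1/n)$ of $\nabla\bar C(z/n)$, for a fixed function $\bar C$ that is twice continuously differentiable near $z^\infty$.

**Theorem 6.** *Under (A1)–(A3), every bounded Lipschitz function $\psi:\mathbb R^2\to\mathbb R$ satisfies*

$$\mathbb E\,\psi(nL^E,nTU^E)-\mathbb E\,\psi(nL^T,nTU^T)\to0 .$$

*Moreover, $\mathbb EL^E-\mathbb EL^T=o(1/n)$.*

The proof reverses the decisions on the few blocks near the margin and adjusts all values slightly. This interchanges the two rules while hardly changing the distribution of the values.

*Proof. Part 1: a likely event.* By (A1) and (A2), $\kappa$ is bounded. Fix $\delta>0$ and let $Z=\sum_b(4h-\mu_b)^+$. Proposition 4 gives $\mathbb EZ\le16h\kappa$. Choose a constant $\alpha$ with $\Pr(Z>\alpha h)\le\delta$, and put

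$$K=\{b:\mu_b\le(2\alpha+2)h\}.$$

By Proposition 4 again, there is a constant $k$ with $\Pr(|K|>k)\le\delta$. Choose a nonrandom positive $\rho=o(h)$ with $\Pr(\rho_{k+1}>\rho)\to0$. Let $\varepsilon=\sqrt{\rho h}$, so that $\rho=o(\varepsilon)$ and $\varepsilon=o(h)$. Write $\xi_b=(v_b-\mathbb Ev_b)/\omega_b^2$.

Let $\mathcal E$ be the event on which:

- $Z\le\alpha h$, $\ |K|\le k$ and $\rho_{k+1}\le\rho$;
- **(NoPAB)** is $\varepsilon$-stable, and $S(y)<S^\circ-\varepsilon$ for all selections $y\ne y^\circ$;
- $\max_b|\xi_b|\le n^{1/4}$, $\ \sum_b|\xi_b|\le n/\omega$ and $\ \max_c\big|\sum_b\xi_ba_{bc}\big|\le n^{-1/4}$.

The second item has probability $1-o(1)$ by Proposition 5 and inequality (A.1) of Appendix A. The third has probability $1-o(1)$ by Gaussian tail bounds, since each sum $\sum_b\xi_ba_{bc}$ has variance $O(1/n)$. Hence $\Pr(\mathcal E)\ge1-2\delta-o(1)$. All estimates below are uniform on $\mathcal E$, with constants that may depend on $\delta$, and $n$ is large.

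*Part 2: the mirror market.* Let $y^\times=y^\circ\oplus K$. For a selection $y$, put $t_b(y)=C(z+q_b)-C(z)$, where $z=\sum_{c\ne b}q_cy_c$. Then $\mu_b(y)=(2y_b-1)(v_b-t_b(y))$. Define the *mirror values*

$$v_b^\times=\begin{cases}t_b(y^\times)-\big(v_b-t_b(y^\circ)\big),&b\in K,\\[2pt] t_b(y^\times)+\big(v_b-t_b(y^\circ)\big),&b\notin K.\end{cases}\tag{6}$$

Under $v^\times$, the selection $y^\times$ has the same numbers $\mu_b$ that $y^\circ$ has under $v$.

Let $y$ denote either $y^\circ$ under $v$ or $y^\times$ under $v^\times$, and let $s_b=1-2y_b$. Take $\pi^0\in\partial C(Qy)$ and $u=\sum_{b\in D}s_bq_b$, where $D$ is a subset of $K$ or any singleton. Integrating (A3) along a segment gives

$$C(Qy+u)-C(Qy)=\pi^0\cdot u+\tfrac12u^{\mathsf T}Au+O(\rho).$$

For a singleton, this yields $m_b(\pi^0)=s_b(a_{bb}/2-\mu_b)+O(\rho)$. Consequently, for every $D\subseteq K$, every MCP vector $\pi$ of $y\oplus D$, and every block $b$,

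$$m_b(\pi)=s_b(a_{bb}/2-\mu_b)-\sum_{c\in D}s_ca_{bc}+O(\rho),\tag{7}$$

$$S(y\oplus D)-S(y)=-\sum_{b\in D}\mu_b-\sum_{b,c\in D,\ b<c}s_bs_ca_{bc}+O(\rho).\tag{8}$$

The signs $s_b$ on $K$ are opposite in the two markets. Up to $O(\rho)$, the surplus differences (8) therefore agree, while the margins (7) of blocks in $K$ are opposite.

*Part 3: only blocks in $K$ matter.* By Propositions 2 and 3(b), both rules achieve at least $S(y)-Z/2$ in both markets. Suppose that $y\oplus D$ achieves this much, where $D$ is any set of blocks. Proposition 3(a) gives $\sum_{b\in D}(\mu_b-h)\le Z/2$. Adding $\sum_{b\in D}(2h-\mu_b/2)\le Z/2$, we obtain

$$\sum_{b\in D}(h+\mu_b/2)\le Z\le\alpha h .$$

Hence $D\subseteq K$ and $|D|\le\alpha$. For any $D$ with these two properties and any $b\notin K$, (7) gives

$$-s_bm_b(\pi)\ge\mu_b-h-2\alpha h-O(\rho)>0 .$$

Thus no block outside $K$ is paradoxical at $y\oplus D$.

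*Part 4: the mirror nearly preserves probability.* On $\mathcal E$, every competitor of $y^\circ$ loses more than $\varepsilon$. By Part 3 and (8), $y^\times$ is therefore the unique unconstrained optimum under $v^\times$. Applying the construction to $v^\times$ gives the same set $K$ and returns $v$. Hence $v\mapsto v^\times$ is injective on $\mathcal E$. For fixed $y^\circ$ and $K$, (6) consists of translations and reflections, so the map preserves Lebesgue measure.

Let $w_b=v_b^\times-v_b$, and take the signs $s_c$ at $y^\circ$. By (6) and (A3),

$$w_b=\sum_{c\in K}s_ca_{bc}+O(\rho)\quad(b\notin K),\qquad w_b=O(h)\quad(\text{all }b).$$

The logarithm of the ratio of the Gaussian densities at $v^\times$ and $v$ is

$$-\sum_b\xi_bw_b-\sum_b\frac{w_b^2}{2\omega_b^2}=-\sum_{c\in K}s_c\sum_b\xi_ba_{bc}+O\big(n\rho+hn^{1/4}+nh^2\big)=o(1).$$

Thus the map changes the probability of each subset of $\mathcal E$ by a factor $1+o(1)$. Remove from $\mathcal E$ those $v$ for which **(NoPRB)** is not $\varepsilon$-stable under $v^\times$. By Proposition 5, this costs probability $o(1)$.

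*Part 5: the optimal selections correspond.* Let $y^\circ\oplus D^E$ solve **(NoPAB)** under $v$, and let $y^\times\oplus D^T$ solve **(NoPRB)** under $v^\times$. By Part 3, both sets lie in $K$ and have at most $\alpha$ elements.

A block in $K$ is accepted at $y^\circ\oplus D$ exactly when it is rejected at $y^\times\oplus D$. By (7) and Part 3, $y^\circ\oplus D^T$ is therefore $\varepsilon$-feasible for **(NoPAB)** under $v$. Likewise, $y^\times\oplus D^E$ is $\varepsilon$-feasible for **(NoPRB)** under $v^\times$.

By stability in the mirror market, $y^\times\oplus D^E$ is no better than $y^\times\oplus D^T$. Equation (8) then gives

$$S(y^\circ\oplus D^T)\ge S^E-O(\rho)\ge S^E-\varepsilon .$$

Stability in the original market forces $D^T=D^E$. By (7) and (8),

$$L^E(v)=L^T(v^\times)+O(\rho),\qquad TU^E(v)=TU^T(v^\times)+O(\rho).$$

Since $n\rho\to0$, Part 4 shows that the two expectations of $\psi$ differ by at most $4\delta\sup|\psi|+o(1)$. As $\delta$ is arbitrary, the first claim follows. By Theorem 1, $nL^E$ and $nL^T$ have bounded second moments, so truncation gives the second claim. ■

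The scale $1/n$ is attained under these assumptions. Let $d=1$, $q_b=1$ and $C(z)=z^2/(2n)$. Take independent standard Gaussian values with density $f$ and distribution function $F$. The European rule loses surplus exactly when, for some $j$, the $j$th largest value lies between $(j-\frac12)/n$ and $j/n$. The loss is the excess of that value over $(j-\frac12)/n$. Summing over $j$ and applying the binomial local limit theorem gives

$$n\,\mathbb EL^E\to\frac{f(x_0)}{8(1+f(x_0))}>0,\qquad\text{where } x_0=1-F(x_0).$$

## 7. Conclusions

In this paper, we studied DAM clearing with random block prices and hourly bids that can absorb any block volume. The expected number of Benders subproblems is bounded in terms of $\kappa$ alone. The exponential dependence on $\kappa$ is necessary for the three existing families of cuts. Under the randomized exponential time hypothesis, it is necessary for any algorithm. Price curves with bounded slopes and no jumps allow polynomial dependence, with high probability, when the number of products is fixed.

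Under the assumptions of Section 6, the European and Turkish rules lose the same expected surplus to first order. The Turkish operator pays out, in distribution, the amount that European bidders forgo.

The analysis has several limits. The comparison holds the distribution of bids fixed, so it ignores strategic responses to the rules. The parameter $\kappa$ uses the largest price impact, which is pessimistic when block sizes differ widely or the price curves have steep ends. We have not optimized the constants or estimated $\kappa$ from market data. Linked blocks, exclusive groups and minimum income conditions are left for future research.

## Appendix A. Proof of Proposition 5

Let $S^\varepsilon$ be the largest surplus of an $\varepsilon$-feasible selection. Put $\Phi=\sum_b\phi_b\le\bar\kappa/h$, $\ V=h\bar\kappa/\delta$ and $\eta=h\delta/\bar\kappa\ge\varepsilon$.

*Part 1: relaxing the pricing constraints gains little.* Let $P_j$ be the optimal value when only the margin conditions of blocks $1,\dots,j$ are relaxed. Let $\hat P_j=\max\{P_j,S^\circ-V\}$. Fix $j$ and all values except $v_j$.

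Problems $j-1$ and $j$ impose the same conditions on all blocks other than $j$. Let $g_0$ be their common optimal value subject to $y_j=0$. Let $g(x)$ be the largest value of $S(y)-v_j$ over selections with $y_j=1$ for which some MCP vector satisfies those conditions and $\pi\cdot q_j\le x$. Set $g(x)=-\infty$ if there is no such selection. Neither $g_0$ nor $g$ depends on $v_j$, and $g$ is nondecreasing. We have

$$P_{j-1}=\max\{g_0,\,v_j+g(v_j)\},\qquad P_j=\max\{g_0,\,v_j+g(v_j+\varepsilon)\}.$$

Let $M$ be the maximum of $S(y)-v_j$ over all selections with $y_j=1$. The function $\hat g=\max\{g,M-V\}$ is nondecreasing, with values in $[M-V,M]$. Since $S^\circ\ge v_j+M$, replacing $g$ by $\hat g$ changes neither $\hat P_{j-1}$ nor $\hat P_j$. Therefore

$$0\le\hat P_j-\hat P_{j-1}\le\hat g(v_j+\varepsilon)-\hat g(v_j).$$

The integral of the right-hand side over $v_j\in\mathbb R$ is at most $\varepsilon V$. Taking expectations and summing over $j$ gives $\mathbb E[\hat P_n-\hat P_0]\le\varepsilon V\Phi$.

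If $L^E\le V$, then $\hat P_0=S^E$ and $\hat P_n=S^\varepsilon$. By Theorem 1 and Markov's inequality,

$$\Pr(S^\varepsilon-S^E>\eta)\le\frac{8h\kappa}{V}+\frac{\varepsilon V\Phi}{\eta}\le9\delta .$$

*Part 2: the relaxed optimum is isolated.* For a block $j$, define $g_0$ and $g$ as above, now with the conditions on all other blocks relaxed. Suppose that the two best $\varepsilon$-feasible selections differ at $j$ and have surpluses within $t$ of each other. Then $|v_j+g(v_j+\varepsilon)-g_0|\le t$. Since $g$ is nondecreasing, this confines $v_j$ to an interval of length $2t$. Summing over $j$ gives

$$\Pr(\text{the two best selections have surpluses within }t)\le2t\Phi.\tag{A.1}$$

The same bound holds without pricing constraints, where $g$ is constant. For $t=\eta+\varepsilon$, it is at most $4\delta$.

Outside the exceptional events of Parts 1 and 2, every $\varepsilon$-feasible selection with surplus at least $S^E-\varepsilon$ is within $\eta+\varepsilon$ of $S^\varepsilon$. There is only one such selection. ■

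## Appendix B. Proof of Theorem 5

The standard reduction from 3-SAT to subset sum (Cormen et al., 2009, Section 34.5.5) produces $2N$ positive numbers and a positive target, each with at most $N$ decimal digits. No addition of these numbers causes a carry. A subset reaches the target exactly when the formula is satisfiable.

Split the digit positions into $d$ groups of at most $\lceil N/d\rceil$ digits, and read each group as an integer. This gives vectors $w_1,\dots,w_{2N}\in\mathbb Z^d$. Let $w_0$ be the negative of the target vector. A nonempty subfamily of $w_0,\dots,w_{2N}$ sums to zero exactly when the formula is satisfiable.

Put $M=2\sum_j\|w_j\|_\infty$. Create a demand block with quantities $M\mathbf 1+w_j$ for each $j$, and $2N+1$ supply blocks with quantities $-M\mathbf 1$. Thus $n=4N+2$, and all quantities have absolute values in $[M/2,3M/2]$. The equation $Qy=0$ forces equal numbers of accepted supply and demand blocks. It therefore has a nonzero binary solution exactly when the formula is satisfiable.

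*Case (a).* Take $d=1$ and $C(z)=|z|$, with independent values uniform on $(0,M/2)$. If $Qy>0$, the MCP is $1$ and an accepted demand block is a PAB. If $Qy<0$, the MCP is $-1$ and an accepted supply block is a PAB. We may take $h=3M$, so $\kappa=6n=O(N)$.

*Case (b).* Take $d=\lceil\sqrt N\rceil$ and $C(z)=\|z\|_2^2/2$, with independent values uniform on $(0,1/n)$. Summing the margins of the accepted blocks in a feasible selection gives $\|Qy\|_2^2\le v\cdot y<1$. By integrality, $Qy=0$. We may take $\kappa=\frac98dM^2n^2$, so $d\log\kappa=O(N)$.

In both cases, $\pi=0$ supports every selection with $Qy=0$, and no other selection is feasible. All values are positive, so the optimum is nonzero exactly when the formula is satisfiable. The markets have size polynomial in $N$, and the digits of the values can be sampled as they are requested. Either of the stated running times would thus decide 3-SAT in randomized time $2^{o(N)}$. ■
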